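# An elementary proof of strong consistency for the importance sampling estimator of moment independent importance measures

Claude

*Autonomous unpublished manuscript*

**Abstract**

Derennes, Morio and Simatos estimate Borgonovo's indices by combining Gaussian kernel estimators, built from $N$ model evaluations, with $N'$ importance samples. Their consistency proofs rest on external theorems about kernel estimators. This paper gives short self-contained proofs, for sampling distributions that cover the support of the integrand. When $N'\to\infty$ first, strong consistency holds for arbitrary densities, provided that each bandwidth vanishes while $Nh$ and $Nh_1h_2$ diverge. When $N$ and $N'$ grow together, we assume a fixed sampling distribution, Lipschitz densities, a common bandwidth $h\to0$ with $Nh^2\gg\ln N(\ln\ln N)^2$, and either a bounded sampling region or a moment of order larger than two. One second moment computation then covers both known results, with no relation required between $N$ and $N'$.

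*Keywords:* importance sampling, kernel density estimation, strong consistency, importance measures.

## 1. Introduction

Global sensitivity analysis ranks the random inputs of a model by their influence on its output. The index of Borgonovo [1] does so through an $L^1$ distance between probability density functions (PDFs), which are unknown in practice. Wei et al. [2] replace them by kernel estimators and reuse the same sample to evaluate the distance. Derennes, Morio and Simatos [3] draw a second sample for this purpose, and show that the resulting estimator is strongly consistent.

Their result has three forms. In [3, Proposition 2], the size $N'$ of the second sample tends to infinity before the size $N$ of the first. The proof quotes the strong $L^1$ consistency of kernel estimators, a theorem of Devroye [4]. Devroye's argument approximates the kernel by step functions and applies a multinomial inequality. The usual shorter route first shows that the mean error vanishes, and then applies McDiarmid's martingale inequality [5, 6]. In [3, Propositions 3 and 4], the two sizes grow together. These proofs quote almost sure uniform convergence rates of the kind established by Hansen [7]. The second one also needs a tail estimate for the importance weights, and it restricts the growth of $N'$.

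The present paper proves all three forms from first principles, by means of two lemmas.

The first lemma is Devroye's theorem for the Gaussian kernel. We keep his idea of counting observations in small cells, but we discretize a single test function instead of the kernel. This is a standard device in empirical process theory, and the union bound that goes with it is the one behind the Bretagnolle–Huber–Carol inequality (see [8] for both). No estimate of the mean error and no martingale inequality is needed.

The second lemma departs further from the existing proof. The simultaneous limit does not require uniform convergence. It is enough that the kernel estimators converge almost everywhere under an integrable envelope, as in Maker's ergodic theorem [9]. We obtain both the convergence and the envelope from one sum of variances. This relies on monotonicity along geometric subsequences, as in Etemadi's proof of the strong law [10]. Geometric grids of sample sizes and bandwidths were used with Talagrand's inequality by Einmahl and Mason [11]. Almost everywhere convergence alone, also with data-driven bandwidths, is known from Devroye and Penrod [12].

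Section 2 recalls the estimator. Section 3 presents the consistency results and compares their assumptions with those of [3], and Section 4 concludes. The proof for the simultaneous limit is given in Appendix A.

## 2. Borgonovo's index and its importance sampling estimator

Consider a model $Y=\Phi(X)$ with $X=(X_1,\dots,X_d)$, and fix an input $X_i$ such that $(X_i,Y)$ has a PDF $f_{X_i,Y}$. Borgonovo's index is
$$
\delta_i=\frac12\int_{\mathbb R^2}|D|,\qquad D(x,y)=f_{X_i}(x)f_Y(y)-f_{X_i,Y}(x,y).
$$

Let $K$ be the standard normal PDF. For $b\in(0,\infty)^p$, write $K_b(u)=\prod_{r=1}^p b_r^{-1}K(u_r/b_r)$. Given i.i.d. variables $Z^1,Z^2,\dots$ with PDF $f$ on $\mathbb R^p$, the kernel estimator with bandwidths $b$ is
$$
\hat f_N(u)=\frac1N\sum_{l=1}^N K_b(u-Z^l). \tag{1}
$$
Bandwidths depend on $N$. They may also depend on the data, in which case the conditions imposed on them are meant almost surely. The scheme of [3] is as follows.

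**Step IS1.** Take the first $N$ terms of an i.i.d. sequence $(X^l,Y^l)_{l\ge1}$ distributed as $(X,Y)$. We call this sequence the first sample.

**Step IS2.** Use (1) to form $\hat f_Y$ with bandwidth $h$ and $\hat f_{X_i,Y}$ with bandwidths $(h_1,h_2)$. Set
$$
\hat D_N(x,y)=f_{X_i}(x)\hat f_Y(y)-\hat f_{X_i,Y}(x,y).
$$

**Step IS3.** Choose a PDF $g$ on $\mathbb R^2$, possibly depending on $N$ and on the first sample. Conditionally on the first sample, let $U^1,U^2,\dots$ be i.i.d. with PDF $g$. The estimator is
$$
\hat\delta_i^{IS,g}=I_{N'}(|\hat D_N|),\qquad\text{where}\quad I_{N'}(\varphi)=\frac1{2N'}\sum_{k=1}^{N'}\frac{\varphi(U^k)}{g(U^k)} .
$$

Let $G=\{g>0\}$. As in [3], the sampling distribution must cover the support of the integrand:
$$
D=0\ \text{ almost everywhere outside } G. \tag{A1}
$$
Thus $\delta_i=\frac12\int_G|D|$. Let $\varphi\ge0$ be a measurable function, possibly depending on the first sample. Conditioning on that sample and applying the strong law of large numbers gives
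$$
\mathbb E\big[I_{N'}(\varphi)\mid (X^l,Y^l)_{l\geq 1}\big]=\frac12\int_G\varphi,
\qquad
I_{N'}(\varphi)\xrightarrow[N'\to\infty]{a.s.}\frac12\int_G\varphi . \tag{2}
$$

## 3. Theoretical properties of $\hat\delta_i^{IS,g}$

### 3.1. The iterated limit

**Proposition 1.** *Assume that (A1) holds, that $h,h_1,h_2\to0$ and that $Nh,\,Nh_1h_2\to\infty$. Then $\mathbb E(\hat\delta_i^{IS,g})$ does not depend on $N'$ and tends to $\delta_i$ as $N\to\infty$. Moreover,*
$$
\lim_{N\to\infty}\ \lim_{N'\to\infty}\hat\delta_i^{IS,g}=\delta_i\quad\text{almost surely.}
$$

We first deal with the kernel step.

**Lemma 2.** *Let $f$ be any PDF on $\mathbb R^p$. If $\max_r b_r\to0$ and $Nb_1\cdots b_p\to\infty$, then $\|\hat f_N-f\|_1\to0$ almost surely.*

*Proof.* Let $\mu$ be the law of $Z^1$ and $\mu_N$ the empirical measure of $Z^1,\dots,Z^N$. Fix $\varepsilon\in(0,1/2]$ and a cube $B$ of side $a$ with $\mu(B^c)\le\varepsilon$.

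*Counting.* For a Borel set $A$, put $W=\mathbf 1_A(Z^1)-\mu(A)$. Since $e^t\le1+t+t^2$ for $|t|\le 1$ and $\mathbb EW^2\le1/4$, we have $\mathbb Ee^{2\varepsilon W}\le e^{\varepsilon^2}$. Markov's inequality gives
$$
\mathbb P\big(\mu_N(A)-\mu(A)>\varepsilon\big)\le e^{-\varepsilon^2N}.
$$
Partition $\mathbb R^p$ into $B^c$ and the boxes obtained by cutting the $r$-th side of $B$ into $m_r$ equal parts. At most $N^p$ such partitions satisfy $m_1\cdots m_p\le\varepsilon^2N$, and each has at most $2^{\varepsilon^2N+1}$ unions of cells. As $\sum_N N^p(2/e)^{\varepsilon^2N}<\infty$, the Borel–Cantelli lemma shows that almost surely, for large $N$, all these unions $A$ satisfy
$$
\mu_N(A)-\mu(A)\le\varepsilon. \tag{3}
$$
We use the partition with $m_r=\lceil a/(\varepsilon b_r)\rceil$. It qualifies for large $N$, because $m_1\cdots m_p=o(N)$.

*Discretization.* Let $S=\{\hat f_N>K_b*f\}$ and $\phi(z)=\int_SK_b(u-z)\,du\in[0,1]$. Since $\int|K'|<1$, moving $z_r$ by $t$ changes $\phi$ by at most $|t|/b_r$. Hence $\phi$ oscillates by at most $p\varepsilon$ on each box. Let $\psi$ be equal, on each cell, to the supremum of $\phi$ on that cell. Let $A$ be the union of the cells to which $\mu_N$ gives more mass than $\mu$. Both $\hat f_N$ and $K_b*f$ are PDFs, so
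$$
\begin{aligned}
\tfrac12\|\hat f_N-K_b*f\|_1=\int\phi\,d(\mu_N-\mu)
&\le\int\psi\,d(\mu_N-\mu)+\int(\psi-\phi)\,d\mu\\
&\le \mu_N(A)-\mu(A)+p\varepsilon+\mu(B^c).
\end{aligned}
$$
By (3), this is at most $(p+2)\varepsilon$ for large $N$. Letting $\varepsilon\to0$ along a sequence gives $\|\hat f_N-K_b*f\|_1\to0$ almost surely. Finally,
$$
\|K_b*f-f\|_1\le\int K_b(v)\,\|f(\cdot-v)-f\|_1\,dv\longrightarrow0,
$$
because translations are continuous in $L^1$. $\square$

*Proof of Proposition 1.* By (2), the variable $\hat\Delta_N=\frac12\int_G|\hat D_N|$ is both the conditional mean of $\hat\delta_i^{IS,g}$ and its almost sure limit as $N'\to\infty$. By (A1) and Lemma 2,
$$
2|\hat\Delta_N-\delta_i|\le\|\hat D_N-D\|_1\le\|\hat f_Y-f_Y\|_1+\|\hat f_{X_i,Y}-f_{X_i,Y}\|_1\xrightarrow{a.s.}0 .
$$
Since $0\le\hat\Delta_N\le1$, the expectations converge as well. $\square$

### 3.2. The simultaneous limit

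As in [3], the PDF $g$ is now fixed, and a single sequence $(U^k)$, independent of the first sample, serves for all $N$. The following result is proved in Appendix A.

**Proposition 3.** *Assume that:*

1. *$g$ depends neither on $N$ nor on the first sample, and (A1) holds;*
2. *$f_Y$ and $f_{X_i,Y}$ are Lipschitz;*
3. *either $G$ is bounded, or $\mathbb E\|(X_i,Y)\|^q<\infty$ for some $q>2$;*
4. *$h_1=h_2=h\to0$ and $Nh^2/\big(\ln N(\ln\ln N)^2\big)\to\infty$.*

*Then, almost surely, $\hat\delta_i^{IS,g}\to\delta_i$ as $\min(N,N')\to\infty$.*

### 3.3. Comparison with the original assumptions

Proposition 1 is [3, Proposition 2], with data-driven bandwidths allowed. The condition printed there as "$h,h_1h_2\to0$" has to be read as $h,h_1,h_2\to0$, since the statement is otherwise false. Indeed, take $g>0$, $h_1=N^{1/4}$ and $h=h_2=N^{-1/2}$. The first marginal of $\hat f_{X_i,Y}$ is bounded by $1/h_1$, so its $L^1$ distance to $f_{X_i}$ tends to $2$. Integrating $\hat D_N$ in $y$ then shows that $\hat\Delta_N\to1$, whereas $\delta_i<1$ for any nondegenerate Gaussian pair.

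Proposition 3 contains both [3, Proposition 3] and [3, Proposition 4]. Assumption 1 is their common setting, assumption 4 is their bandwidth condition, and each supplies one alternative of assumption 3. They take the densities bounded with uniformly continuous second derivatives, which implies assumption 2. To see this, let $f$ be such a density, and let $\omega<\infty$ bound the oscillation of its Hessian on balls of radius one. For a unit vector $v$, Taylor's formula gives
$$
|f(u+v)-f(u-v)-2\nabla f(u)\cdot v|\le\omega ,
$$
so $\nabla f$ is bounded.

Three assumptions of [3] are not needed: the boundedness of $f_{X_i}$, the condition $\int g^\alpha<\infty$, and the restriction on the growth of $N'$. Dispensing with the last one also closes a gap. The final bound in [3, Appendix B] contains a bias term $h^2(N')^\beta$, which the stated restriction does not force to vanish. An example is $h=1/\ln N$ with $N'=\lceil N^{1/(4\beta)}\rceil$.

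## 4. Conclusion

The three consistency results of [3] follow from a union bound over cells and a sum of variances. Under the assumptions of Proposition 3, the two sample sizes may grow at unrelated speeds. For a sampling distribution that changes with the first sample, only the iterated limit is established, here as in [3]. The approximation of the optimal sampling distribution in [3, Proposition 5] is a separate question and has not been considered.

## Appendix A. Proof of Proposition 3

The proof uses the following dominated convergence property of the estimator (1).

**Lemma 4.** *Let $f$ be a Lipschitz PDF on $\mathbb R^p$, let $A$ be a Borel set, and let $w(u)=(1+\|u\|)^q$ with $q\ge0$. Assume that $\int wf<\infty$ and $\int_A1/w<\infty$. Assume also that $b_1=\dots=b_p=h\to0$ and $Nh^p/\big(\ln N(\ln\ln N)^2\big)\to\infty$. Then*
$$
\int_A\ \sup_{N\ge M}|\hat f_N-f|\ \xrightarrow[M\to\infty]{a.s.}\ 0 .
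$$

*Proof.* Fix $\theta>1$ and set $n_k=\lceil\theta^k\rceil$ and $t_j=\theta^{-j}$. Let $F_{k,j}$ be the estimator (1) with $n_k$ observations and all bandwidths equal to $t_j$, and let $f_j=\mathbb EF_{k,j}$. Define
$$
\Gamma=\{(k,j):k\ge2,\ j\ge0,\ n_kt_j^p\ge k\ln^2k\},
$$
$$
R^2=\sum_{(k,j)\in\Gamma}(F_{k,j}-f_j)^2+\sum_{j\ge0}(f_j-f)^2 .
$$

*Second moment.* Below, $C$ denotes finite constants that do not depend on $k$, $j$ or $u$. The function $f_j$ is the PDF of $Z^1+t_j\xi$, where $\xi$ is an independent standard normal vector. As $w(u+v)\le w(u)w(v)$, this gives $\int wf_j\le C$. As $f$ is Lipschitz, it also gives $|f_j-f|\le Ct_j$. Using $K\le1$ for the variance, we get
$$
\mathbb E(F_{k,j}-f_j)^2\le\frac{f_j}{n_kt_j^p},\qquad (f_j-f)^2\le Ct_j(f_j+f).
$$
For fixed $k$, the numbers $1/(n_kt_j^p)$ with $(k,j)\in\Gamma$ form a geometric progression whose largest term is at most $1/(k\ln^2k)$. Therefore
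$$
\mathbb E\int wR^2\le C\sum_{k\ge2}\frac1{k\ln^2k}+C\sum_{j\ge0}t_j<\infty .
$$
So, almost surely, $R$ is finite almost everywhere and, by the Cauchy–Schwarz inequality,
$$
\int_AR\le\Big(\int_A\frac1w\Big)^{1/2}\Big(\int wR^2\Big)^{1/2}<\infty .
$$
By the definition of $R$, we have $F_{k,j}\le f+2R$ for all $(k,j)\in\Gamma$. Since the terms of a convergent series vanish, we also have $F_{k,j}(u)\to f(u)$ as $k,j\to\infty$ within $\Gamma$, whenever $R(u)<\infty$.

*Monotonicity.* For large $N$, choose $k$ and $j$ with $n_k\le N<n_{k+1}$ and $t_{j+1}<h\le t_j$. Both indices tend to infinity with $N$, and eventually $n_{k+1}\le\theta^2n_k$. The quantity
$$
Nh^p\hat f_N(u)=\sum_{l=1}^N\prod_{r=1}^pK\Big(\frac{u_r-Z^l_r}{h}\Big)
$$
is nondecreasing in $N$ and in $h$, viewed as free parameters. With $c=\theta^{p+2}$, it follows that
$$
c^{-1}F_{k,j+1}\le\hat f_N\le c\,F_{k+1,j}. \tag{4}
$$
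Both $n_kt_{j+1}^p$ and $n_{k+1}t_j^p$ are at least $Nh^p/c$, and $k=O(\ln N)$. The bandwidth condition thus places both pairs of indices in $\Gamma$ for large $N$.

Consequently, almost surely, $|\hat f_N-f|\le c(f+2R)$ for all large $N$, and this bound is integrable on $A$. Moreover, (4) gives
$$
c^{-1}f\le\liminf_N\hat f_N\le\limsup_N\hat f_N\le cf\quad\text{almost everywhere.}
$$
Letting $\theta\downarrow1$ along a sequence shows that, almost surely, $\hat f_N\to f$ almost everywhere. Dominated convergence, with the envelope obtained for $\theta=2$, completes the proof. $\square$

We now turn to Proposition 3. If $G$ is bounded, take $q=0$ and a bounded interval $J$ with $G\subset J^2$. Otherwise take $q>2$ as in assumption 3, and $J=\mathbb R$. In both cases Lemma 4 applies to $f_{X_i,Y}$ on $J^2$. It also applies to $f_Y$ on $J$, since eventually $Nh\ge Nh^2$. Setting $e_M=\sup_{N\ge M}|\hat D_N-D|$ and using $\int f_{X_i}=1$, we obtain
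$$
\int_Ge_M\le\int_J\sup_{N\ge M}|\hat f_Y-f_Y|+\int_{J^2}\sup_{N\ge M}|\hat f_{X_i,Y}-f_{X_i,Y}|\ \xrightarrow[M\to\infty]{a.s.}\ 0. \tag{5}
$$
For all $N\ge M$ and all $N'$, the triangle inequality gives
$$
\big|\hat\delta_i^{IS,g}-\delta_i\big|\le I_{N'}(e_M)+\big|I_{N'}(|D|)-\delta_i\big| .
$$
The right-hand side does not involve $N$. Apply (2) to $|D|$ and to each of the countably many functions $e_M$. Almost surely, for every $M$,
$$
\limsup_{\min(N,N')\to\infty}\big|\hat\delta_i^{IS,g}-\delta_i\big|\le\frac12\int_Ge_M .
$$
Letting $M\to\infty$ and using (5) proves Proposition 3. $\square$

## References

[1] E. Borgonovo, A new uncertainty importance measure, *Reliab. Eng. Syst. Saf.* 92 (2007) 771–784.

[2] P. Wei, Z. Lu, X. Yuan, Monte Carlo simulation for moment-independent sensitivity analysis, *Reliab. Eng. Syst. Saf.* 110 (2013) 60–67.

[3] P. Derennes, J. Morio, F. Simatos, A nonparametric importance sampling estimator for moment independent importance measures, *Reliab. Eng. Syst. Saf.* 187 (2019) 3–16.

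[4] L. Devroye, The equivalence of weak, strong and complete convergence in $L_1$ for kernel density estimates, *Ann. Statist.* 11 (1983) 896–904.

[5] C. McDiarmid, On the method of bounded differences, in: *Surveys in Combinatorics*, Cambridge University Press, 1989, 148–188.

[6] L. Devroye, G. Lugosi, *Combinatorial Methods in Density Estimation*, Springer, 2001.

[7] B. E. Hansen, Uniform convergence rates for kernel estimation with dependent data, *Econometric Theory* 24 (2008) 726–748.

[8] A. W. van der Vaart, J. A. Wellner, *Weak Convergence and Empirical Processes*, Springer, 1996.

[9] P. T. Maker, The ergodic theorem for a sequence of functions, *Duke Math. J.* 6 (1940) 27–30.

[10] N. Etemadi, An elementary proof of the strong law of large numbers, *Z. Wahrsch. Verw. Gebiete* 55 (1981) 119–122.

[11] U. Einmahl, D. M. Mason, Uniform in bandwidth consistency of kernel-type function estimators, *Ann. Statist.* 33 (2005) 1380–1403.

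[12] L. Devroye, C. S. Penrod, The consistency of automatic kernel density estimates, *Ann. Statist.* 12 (1984) 1231–1249.
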